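\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\sv}{\mathsf{v}}

\title{\textbf{A Short Proof of the Minimax Lower Bounds\\
for Federated Causal Inference}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Vo, Lee and Leong proved three minimax lower bounds for CausalRFF, a
causal model learned from several data sources. Their proof uses packings,
Kullback--Leibler estimates and Fano's inequality. We replace it with two short
arguments. (1) With a latent confounder, a reflection of the confounder and the
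triangle inequality give the minimax risk exactly. (2) Without one, the bounds
follow from one application of the divergence theorem. All three bounds are
recovered with their constants and strengthened, and a sample size condition used
in the original proof is removed.
\end{abstract}

\section{Introduction}

When hospitals fit a causal model together while each keeps its own records, a
basic question arises: \emph{How accurately can any procedure learn the parameters
of that model?}

\citet{vo2023} address this question for CausalRFF, in which the sources share
information through random Fourier features \citep{rahimi2007} and transfer
factors. Their main theoretical result consists of three minimax lower bounds
(Lemmas~3 and~4 of that article, first published in \citealp{vo2022}). We restate
them as Theorem~\ref{thm:main}. For each bound, the original proof builds a product
of packings, estimates the divergence between its members, applies Fano's
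inequality and tunes a radius. With a latent confounder, it must also compare
mixtures.

This article gives a self-contained proof with none of these steps. Its
contributions are the following:
\begin{itemize}
\item For the model with a latent confounder, two parameter values suffice. They
show that the minimax risk over a ball equals the radius of the ball
(Section~\ref{sec:latent}).
\item For the two auxiliary models, we integrate by parts against the direction of
the estimation error. The only model-specific calculation is the variance of a sum
of independent terms (Section~\ref{sec:aux}).
\item The resulting bounds are stronger. For instance, the bound for the treatment
model improves from order $n^{-1}$ to order $n^{-1/2}$ in the sample size $n$.
\end{itemize}

\section{Related Work}

\noindent\textbf{On the bounds for CausalRFF:} The Fano argument of
\citet{vo2022,vo2023} is the only earlier proof of Theorem~\ref{thm:main} that we
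know. The models and the statement of the theorem are theirs.

\medskip
\noindent\textbf{On latent variable models:} It is well known that an orthogonal
transformation of a Gaussian latent variable can be absorbed into the decoder
\citep[Appendix~D]{khemakhem2020}. \citet{rissanen2021} discuss identifiability for
causal models of this kind. We observe that Fourier features are closed under one
such transformation, and then use the simplest case of Le Cam's two-point argument
\citep[see][]{yu1997}.

\medskip
\noindent\textbf{On lower bounds for regression:} The rates in our
Lemma~\ref{lem:aux} are the familiar ones for generalized linear models. Such rates
can be obtained from Assouad's hypercube method \citep[see][]{yu1997}, from
continuum Fano and $f$-divergence inequalities \citep{duchi2013,chen2016}, or from
mutual information bounds for log-concave priors \citep{lee2020}. Our proof needs no
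reduction to testing and no entropy.

\medskip
\noindent\textbf{On integration by parts:} Integrating by parts in the parameter is
the idea behind the van Trees inequality \citep{vantrees1968,gill1995}. That
inequality bounds the squared error from below, which does not give a lower bound on
the unsquared error needed here. Two extensions are close to our
Lemma~\ref{lem:score}. \citet{chen2024} obtain a bound of the same order for
unsquared loss by combining Efroimovich's entropy inequality with a maximum entropy
argument. \citet{young2026} allows priors that do not vanish at the boundary, and
obtains a scalar bound of the same shape for squared loss. We reach the unsquared
loss directly through the identity $\operatorname{div}(t/\|t\|)=(D-1)/\|t\|$ in
$\Rr^D$. This device is borrowed from the classical proofs of the $L^1$ Hardy
inequality and the Coulomb uncertainty principle.

\section{A Framework for Minimax Estimation from Multiple Sources}

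This section describes the models, the assumptions and the theorem to be proved.

\subsection{Problem Formulation and the Risks of Interest}

There are $m$ sources, and source $\s$ holds $n_\s\ge1$ records $(w,y,x)$. Here
$w\in\{0,1\}$ is the treatment, $y\in\Rr$ the outcome and $x\in\Rr^{d_x}$ the
covariate vector. All norms are Euclidean, and $\varphi$ is the logistic function.
For frequencies $\omega_1,\dots,\omega_B$, the feature vector
\[
\phi(u)=B^{-1/2}\big[\cos(\omega_1^\top u),\dots,\cos(\omega_B^\top u),
\sin(\omega_1^\top u),\dots,\sin(\omega_B^\top u)\big]^\top
\]
has norm one. Given transfer factors $\lambda^{\s,\sv}\in[0,1]$ with
$\lambda^{\s,\s}=1$, put
\[
a_\lambda^\s(u)=\big(\lambda^{\s,1}\phi(u),\dots,\lambda^{\s,m}\phi(u)\big)
\in\Rr^{2Bm}.
\]
A coefficient vector $\theta_c=(\theta_c^1,\dots,\theta_c^m)$ then gives source $\s$
the function
$\theta_c^\top a_\lambda^\s(u)
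=(\theta_c^\s+\sum_{\sv\ne\s}\lambda^{\s,\sv}\theta_c^\sv)^\top\phi(u)$.
We use the same notation for two further arrays of transfer factors, $\gamma$ and
$\eta$. The three models analysed in the appendices of \citet{vo2023} generate a
record of source $\s$ as follows.

\medskip
\noindent\textbf{Model 1 (latent confounder):} Draw an unobserved
$z\sim\mathsf N(\mu,\sigma_z^2\mathbf I)$. Then, with independent noises and
$a=a_\lambda^\s(z)$, draw
\[
w\sim\mathsf{Bern}\big(\varphi(\theta_w^\top a)\big),\quad
y\sim\mathsf N\big(((1-w)\theta_{y0}+w\theta_{y1})^\top a,\ \sigma_y^2\big),\quad
x_k\sim\mathsf N(\theta_{x_k}^\top a,\sigma_x^2)
\]
for $k=1,\dots,d_x$. The parameter $\theta\in\Rr^{2Bm(d_x+3)}$ collects all the
coefficient vectors.

\medskip
\noindent\textbf{Model 2 (treatment):} With parameter $\psi\in\Rr^{2Bm}$,
\[
w\mid x\sim\mathsf{Bern}\big(\varphi(\psi^\top a_\gamma^\s(x))\big).
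\]

\noindent\textbf{Model 3 (outcome):} With parameter
$\beta=(\beta_0,\beta_1)\in\Rr^{4Bm}$,
\[
y\mid x,w\sim
\mathsf N\big(((1-w)\beta_0+w\beta_1)^\top a_\eta^\s(x),\ \sigma^2\big).
\]

\noindent\textbf{Minimax risk:} Write $t$ for the parameter of Model $j$. For
$0<R\le\infty$, define
\[
M_j(R)=\inf_{\hat t}\ \sup_{\|t\|\le R}\ \E_t\|\hat t-t\|.
\]
The infimum is over all estimators based on the pooled data, so it covers every
federated procedure.

\subsection{Assumptions}

We make explicit the conventions of the original proofs.

\begin{assumption}
The frequencies, the transfer factors, $\mu$ and the positive variances are fixed
and known. They are otherwise arbitrary.
\end{assumption}

\begin{assumption}\label{as:design}
In Model 1 the records are independent. In Models 2 and 3 the responses are
independent given the design, that is, given all the conditioning variables. The
design is either fixed or has a law that does not depend on the parameter.
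\end{assumption}

\subsection{The Minimax Lower Bounds}

Let $L=\log(2\sqrt m)$, and set
\[
N_k(\lambda)=\sum_\s n_\s\Big(1+\sum_{\sv\ne\s}\lambda^{\s,\sv}\Big)^k,
\qquad
Q(\lambda)=\sum_\s n_\s\Big(1+\sum_{\sv\ne\s}(\lambda^{\s,\sv})^2\Big).
\]
Since $\log(2u)\le u$ for $u>0$ and the transfer factors lie in $[0,1]$,
\begin{equation}\label{eq:chain}
L\le\sqrt m\le m\le Q\le N_1\le N_2 .
\end{equation}

\begin{theorem}[Vo et al.]\label{thm:main}
Let
\[
b_1=\frac{\sqrt{m(d_x+3)}\,L}{64\sqrt B\,N_2(\lambda)},\qquad
b_2=\frac{mL}{256\,N_1(\gamma)},\qquad
b_3=\frac{\sigma}{2^{9/2}}\Big(\frac{mL}{B\,N_2(\eta)}\Big)^{1/2}.
\]
For $j=1,2,3$, we have $M_j(R)\ge b_j$ whenever $4b_j\le R\le\infty$.
\end{theorem}

\begin{remark}
The original statements do not restrict the parameter, which is the case
$R=\infty$. The original proofs work inside products of balls of radii $16b_1$,
$16b_2$ and $2^{7/2}b_3$, respectively. Each product contains the ball of radius
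$4b_j$, so Theorem~\ref{thm:main} covers these bounded classes too.
\end{remark}

\section{The Model with a Latent Confounder}
\label{sec:latent}

A sine feature centred at $\mu$ is odd about $\mu$, while the law of $z$ is
symmetric about $\mu$. The data therefore cannot reveal the sign of its coefficient.

\begin{lemma}[Exact risk with a latent confounder]\label{lem:latent}
For every $0<R\le\infty$, we have $M_1(R)=R$.
\end{lemma}

Appendix~\ref{ap:latent} gives the proof. The case $j=1$ of Theorem~\ref{thm:main}
follows at once. We do not need the condition
\begin{equation}\label{eq:proviso}
N_2(\lambda)\ge(2\sigma_y^{-2}+\sigma_x^{-2})L,
\end{equation}
which the original proof uses in its last step, although the original statement
omits it.

\begin{remark}
Lemma~\ref{lem:latent} shows that $b_1$ is not a rate of convergence, because
$\theta$ is not identifiable. It makes no claim about the causal effects, which the
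reflection leaves unchanged. Nor is non-identifiability our only route to $b_1$.
Under Eq.~\eqref{eq:proviso}, Appendix~\ref{ap:further} obtains this bound even for
estimators that observe $z$.
\end{remark}

\section{The Auxiliary Models}
\label{sec:aux}

Models 2 and 3 are both handled by the following inequality.

\begin{lemma}[Score bound]\label{lem:score}
Let $D\ge2$. For $t\in\Rr^D$, let $p_t$ be a positive probability density with
respect to a $\sigma$-finite measure $\nu$, continuously differentiable in $t$.
Suppose that $\E_t\|\nabla_t\log p_t\|^2\le I$ for all $t$, where $0<I<\infty$.
Then, for every estimator $\hat t$ and every $0<R\le\infty$,
\begin{equation}\label{eq:score}
\sup_{\|t\|\le R}\E_t\|\hat t-t\|\ \ge\ \frac{D-1}{D/R+\sqrt I}
\ \ge\ \frac14\min\Big\{R,\frac{D}{\sqrt I}\Big\}.
\end{equation}
\end{lemma}

Appendix~\ref{ap:score} gives the proof. Since $\|\phi\|=1$, a value of $I$ that is
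valid for every design can be read off from each model.

\begin{lemma}[Risk in the auxiliary models]\label{lem:aux}
For every $0<R\le\infty$,
\[
\textbf{(i)}\ \ M_2(R)\ge\min\Big\{\frac R4,\frac{Bm}{\sqrt{Q(\gamma)}}\Big\},
\qquad
\textbf{(ii)}\ \ M_3(R)\ge\min\Big\{\frac R4,\frac{\sigma Bm}{\sqrt{Q(\eta)}}\Big\}.
\]
\end{lemma}

Appendix~\ref{ap:aux} gives the proof. By Eq.~\eqref{eq:chain}, we have
$N_1\ge\sqrt{mQ}\ge L\sqrt Q$, as well as $m\ge L$ and $Q\le N_2$. Hence
\[
\frac{Bm}{\sqrt{Q(\gamma)}}\ge\frac{mL}{N_1(\gamma)}\ge b_2,
\qquad
\frac{\sigma Bm}{\sqrt{Q(\eta)}}\ge\sigma\Big(\frac{mL}{N_2(\eta)}\Big)^{1/2}\ge b_3 .
\]
This gives the cases $j=2,3$ and completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

The minimax lower bounds for CausalRFF follow from a reflection and an integration
by parts. The first determines the risk in the latent model. The second bounds the
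risk in each auxiliary model in terms of the number of parameters and the single
quantity $Q$. Since the latent parameters are not identifiable, a natural next step
is to study the minimax risk of the causal effects themselves.

\appendix

\section{Proof of Lemma~\ref{lem:latent}}
\label{ap:latent}

\begin{proof}
The estimator $0$ shows that $M_1(R)\le R$. For the converse, let $e\in\Rr^{2B}$ be
the unit vector with $e_1=-\sin(\omega_1^\top\mu)$ and
$e_{B+1}=\cos(\omega_1^\top\mu)$, so that
\[
e^\top\phi(z)=B^{-1/2}\sin\big(\omega_1^\top(z-\mu)\big).
\]
Take a finite $r\in(0,R]$. Let $\theta$ have $\theta_w^1=re$ and all other blocks
zero. In every source, replacing $\theta$ by $-\theta$ has the same effect on the
model as replacing $z$ by $2\mu-z$. The latter preserves the law of $z$, so the
observed data have the same law under $\theta$ and $-\theta$. For any estimator,
\[
\E_\theta\|\hat\theta-\theta\|+\E_{-\theta}\|\hat\theta+\theta\|
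=\E_\theta\big[\|\hat\theta-\theta\|+\|\hat\theta+\theta\|\big]
\ge2\|\theta\|=2r .
\]
Thus $M_1(R)\ge r$. Let $r\uparrow R$.
\end{proof}

\section{Proof of Lemma~\ref{lem:score}}
\label{ap:score}

\begin{proof}
It suffices to treat $R<\infty$ and then let $R\to\infty$. Let
$K=\{t:\|t\|\le R\}$. Fix the data, so that $\hat t$ is a fixed point of $\Rr^D$, and
put $\rho=\|t-\hat t\|$. As a function of $t$, the unit vector $(t-\hat t)/\rho$ has
divergence $(D-1)/\rho$. The divergence theorem for $p_t\,(t-\hat t)/\rho$ gives
\begin{equation}\label{eq:div}
(D-1)\int_K\frac{p_t}{\rho}\,dt
\le\int_{\partial K}p_t\,dS(t)+\int_K\|\nabla_tp_t\|\,dt .
\end{equation}
(To justify this at $t=\hat t$, replace $\rho$ by
$\rho_\varepsilon=(\rho^2+\varepsilon)^{1/2}$. The field
$(t-\hat t)/\rho_\varepsilon$ is smooth, has norm at most one, and has divergence
$D/\rho_\varepsilon-\rho^2/\rho_\varepsilon^3\ge(D-1)/\rho_\varepsilon$. Let
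$\varepsilon\downarrow0$ by monotone convergence.)

Integrate Eq.~\eqref{eq:div} over the data using Tonelli's theorem, and divide by the
volume of $K$. We have $\int p_t\,d\nu=1$ and
$\int\|\nabla_tp_t\|\,d\nu=\E_t\|\nabla_t\log p_t\|\le\sqrt I$, and the
surface-to-volume ratio of $K$ is $D/R$. So, with $t$ uniform on $K$ and the data
drawn from $p_t$,
\[
(D-1)\,\E[1/\rho]\le D/R+\sqrt I .
\]
By Jensen's inequality, $\sup_{t\in K}\E_t\rho\ge\E\rho\ge1/\E[1/\rho]$. This is the
first inequality in Eq.~\eqref{eq:score}. The second follows from $D-1\ge D/2$ and
$D/R+\sqrt I\le2\max\{D/R,\sqrt I\}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:aux}}
\label{ap:aux}

\begin{proof}
Index the pooled records by $i$. For a record of source $\s$, let
$a_i=a_\gamma^\s(x_i)$ in Model 2 and
$a_i=\big((1-w_i)a_\eta^\s(x_i),\,w_ia_\eta^\s(x_i)\big)$ in Model 3. Since
$\|\phi\|=1$, the sum $\sum_i\|a_i\|^2$ equals $Q(\gamma)$ and $Q(\eta)$,
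respectively.

Take $\nu$ to be the law of the design times counting or Lebesgue measure on the
responses. The densities are then positive and smooth in the parameter, with scores
\[
\sum_i\big(w_i-\varphi(\psi^\top a_i)\big)a_i
\qquad\text{and}\qquad
\sum_i\frac{y_i-\beta^\top a_i}{\sigma^2}\,a_i .
\]
Given the design, the scalar coefficients are centred and, by
Assumption~\ref{as:design}, independent. Their variances are at most $1/4$ and
$\sigma^{-2}$, respectively. So Lemma~\ref{lem:score} applies with
$(D,I)=(2Bm,\,Q(\gamma)/4)$, giving \textbf{(i)}, and with
$(D,I)=(4Bm,\,Q(\eta)/\sigma^2)$, giving \textbf{(ii)}.
\end{proof}

\section{Further Cases}
\label{ap:further}

The following cases are not needed for Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{Binary outcomes and proxies.} An appendix of \citet{vo2023} gives
the bound $3mL/(128N_1(\lambda))$ for Model 1 with logistic $y$ and $x$, and the bound
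$mL/(32\sqrt2\,N_1(\eta))$ for Model 3 with logistic $y$. The proof of
Lemma~\ref{lem:latent} does not use the form of the response distributions, so
$M_1(R)=R$ still holds. For Model 3, Appendix~\ref{ap:aux} applies with
$(D,I)=(4Bm,\,Q(\eta)/4)$ and gives
\[
M_3(R)\ge\min\Big\{\frac R4,\frac{2Bm}{\sqrt{Q(\eta)}}\Big\}
\ge\min\Big\{\frac R4,\frac{2mL}{N_1(\eta)}\Big\}.
\]
Each of the two bounds therefore holds once $R$ is at least four times its value.

\medskip
\noindent\textbf{An observed confounder.} Suppose that the estimator in Model 1 also
sees every $z$. Computing the score one coefficient vector at a time, as in
Appendix~\ref{ap:aux}, shows that Lemma~\ref{lem:score} applies with
\[
D=2Bm(d_x+3),\qquad I=Q(\lambda)\big(\tfrac14+\sigma_y^{-2}+d_x\sigma_x^{-2}\big).
\]
Under Eq.~\eqref{eq:proviso}, and by Eq.~\eqref{eq:chain}, each of $1/4$,
$\sigma_y^{-2}$ and $\sigma_x^{-2}$ is at most $N_2(\lambda)/L$. Hence
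$I\le(d_x+3)N_2(\lambda)^2/L$, and $m\ge L$ gives
\[
\frac{D}{4\sqrt I}\ge\frac{Bm\sqrt{(d_x+3)L}}{2N_2(\lambda)}\ge b_1 .
\]
So the risk is at least $b_1$ for $R\ge4b_1$ in this easier problem as well. This
argument uses no symmetry and holds for any fixed law of $z$.

\end{document}
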